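# Stopping Rules for Arbitrary Bounded Stationary Processes with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping rules such as EBStop exploit a small variance without being told it, but they need independent samples. We consider a stationary process in $[0,1]$ about which nothing else is known, not even ergodicity. Independent stationary runs can be started at cost $\kappa$ and extended at unit cost per term. Let $e_j$ be the unknown mean absolute error of an average of $2^j$ consecutive terms. When runs can be extended at both ends, a single rule estimates the mean to within $\epsilon$, with probability $1-\delta$, at a cost of order

$$\log\frac1\delta\cdot\inf_{J\ge0}\Big(\kappa+\sum_{j<J}2^je_j\Big)\frac{e_J+\epsilon}{\epsilon^2}.$$

For every prescribed nonincreasing bound on the $e_j$, this is optimal in the worst case. A second rule certifies a sufficient run length in any norm. Among rules valid for a wider class of dependent samplers, it is optimal on every instance, up to constant factors in cost and accuracy. A third rule needs only forward extension, and its cost depends on the maximal deviation of the partial sums. We also give consequences for Markov chains, randomized designs and racing.

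## 1. Introduction

Sampling lets learning algorithms work with datasets and simulators that are too large to examine in full, provided that one knows when to stop. For independent bounded samples this problem is well understood. The $\mathcal{AA}$ algorithm (Dagum et al., 2000) estimates the mean of a nonnegative variable to a relative accuracy with an optimal dependence on the unknown variance. EBStop and its geometric variant (Mnih et al., 2008) nearly match it for signed variables. Narayanan et al. (2024) give an instance-optimal rule for absolute accuracy.

Independent samples are often neither the cheapest nor the most informative. Reading the next record costs less than seeking a random one, and a step of a Markov chain costs less than an exact sample. Randomized designs create dependence on purpose, so that errors cancel. Averages of such samples may converge very quickly or arbitrarily slowly (Krengel, 1978).

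Stopping rules for dependent data are usually asymptotic (Glynn & Whitt, 1992). Finite sample bounds typically need a mixing parameter that is known (Paulin, 2015) or can be estimated on a finite state space (Hsu et al., 2015). The closest work avoids these assumptions by using independent runs of a common length. Aldous and Bandyopadhyay (2001) do this for Markov chains started from exact samples, Narayanan et al. (2024) for memory blocks, and Jain et al. (2025) for randomized quasi-Monte Carlo. We show that deciding separately when to abandon each run can be polynomially cheaper, and we determine the optimal cost.

Like Mnih et al., we examine two classes of problems. The first is estimation, for which we give three rules. All of them need a known range and independent restarts, and none needs a mixing condition.

- **BallotStop** reads runs forward only. Suppose the partial sums up to time $n$ have expected maximal deviation at most $\epsilon n/6$. Without knowing $n$, the rule stops at cost $O((\kappa/\epsilon+n)\log(1/\delta))$ (Theorem 1).
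- **SizeStop** finds a run length whose average is certified to be accurate, in any norm. Within the class of samplers defined in Section 2, it is instance-optimal up to constant factors in cost and accuracy (Theorems 2 and 5).
- **MeanStop** attains the cost in the abstract for all such samplers, including stationary processes that can be extended at both ends. This cost is worst-case optimal for every error profile (Theorems 3 and 4).

The second class is selection of the best option, where the same tools give races with dependent samples.

Mnih et al. point out that $\mathcal{AA}$ depends on monotone partial sums, which signed variables lack. Our rules recover monotonicity by counting the runs whose errors have not yet cancelled. Section 2 proves the two identities behind this idea. Section 3 presents the rules and the lower bounds, Section 4 treats racing, and Section 5 concludes.

## 2. Empirical Bernstein Bounds vs. Survival Identities

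Let $(X_t)_{t\in\mathbb Z}$ be a stationary process in $[0,1]$ with mean $\mu$. A *run* is an independent copy of it. Starting a run costs a known amount $\kappa\ge1$ and reveals one term. Each further term, adjacent to those already seen, costs $1$.

Any fixed dataset, arranged on a circle with a uniformly random origin, is an example. Another is a function of a Markov chain started from an exact sample. Datasets and reversible chains can be extended at either end.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/10$ and $L=\log(1/\delta)$. The letter $C$ denotes a universal constant. We use the Chernoff bounds for a sum $N$ of independent variables in $[0,1]$:

$$\mathbb P[N\ge2\lambda]\le e^{-\lambda/3}\ \text{ if }\ \mathbb EN\le\lambda,\qquad \mathbb P[N\le\lambda/2]\le e^{-\lambda/8}\ \text{ if }\ \mathbb EN\ge\lambda.\tag{1}$$

The standard approach applies an empirical Bernstein bound to the averages of runs of length $n$. If these have variance $v_n$, accuracy $\epsilon$ costs of order

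$$(\kappa+n)\Big(\frac{v_n}{\epsilon^2}+\frac1\epsilon\Big)L.\tag{2}$$

The range term forces $L/\epsilon$ runs to be read to the end, however small $v_n$ is. The two lemmas below allow most runs to be dropped early.

Write $S_t=X_1+\dots+X_t$ and $D_n=\mathbb E\max_{t\le n}|S_t-t\mu|$. Give a run an independent uniform variable $U$ on $[0,1]$, and define its *score* after $k$ terms by

$$V_k=\min_{1\le t\le k}\frac{S_t-U}{t}.$$

Scores can only decrease.

**Lemma 1.** *For all $c\in[0,1]$ and $k,n\ge1$,*

$$\mathbb P[V_k>c]\ge\mu-c,\qquad \sum_{k=1}^n\mathbb P[V_k>\mu]\le D_n,\qquad \mathbb P[V_n>\mu]\le\frac{D_n}{n}.$$

*Proof.* Put $Z_t=S_t-tc$ with $Z_0=0$. Let $I_k=\min_{0\le t\le k}Z_t$ and $F_k=\min_{1\le t\le k}Z_t$. The event $V_k>c$ is the event $U<F_k$. Since $F_k\le1$, its probability is $\mathbb E\max(F_k,0)=\mathbb EF_k-\mathbb EI_k$. By stationarity, $F_k-Z_1$ has the law of $I_{k-1}$. Hence

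$$\mathbb P[V_k>c]=\mu-c+\mathbb EI_{k-1}-\mathbb EI_k.$$

The first claim follows from $I_k\le I_{k-1}$. For $c=\mu$, the sum over $k\le n$ telescopes to $-\mathbb EI_n\le D_n$. Its terms are nonincreasing, which gives the last claim. ∎

This calculation is classical. It underlies Garsia's (1965) proof of the maximal ergodic theorem and is related to stationary ballot theorems (Kallenberg, 1999). Our contribution is its use for stopping.

The second identity holds in a wider setting. A *sampler* is the law of a sequence of words $B_0,B_1,\dots$, where $B_j$ has length $2^j$. It must have the following property: given $B_{j+1},B_{j+2},\dots$, the word $B_j$ is the left or right half of $B_{j+1}$ with probability $1/2$ each. Starting a run reveals $B_0$ at cost $\kappa$. *Doubling* it from level $j$ reveals $B_{j+1}$ at cost $2^j$. Mixtures of samplers are samplers. There are two main examples.

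- *Stationary processes.* Double the observed window to the left or right according to a fair coin. To check the definition, move the origin to the left end of $B_{j+1}$. By stationarity, the shifted process is independent of all the coins. Together with the later coins it determines $B_{j+1},B_{j+2},\dots$, while the coin at level $j$ decides which half is $B_j$.
- *Randomized designs.* Let $B_J$ be any random vector of $2^J$ function values whose average is unbiased. Obtain the shorter words by random halving. For $j\ge J$, attach an independent copy of $B_j$ on a random side. Only function evaluations are charged.

Let $Y_j$ be the average of $B_j$. Then $\mathbb E[Y_j\mid B_{j+1}]=Y_{j+1}$, so all the $Y_j$ have the same mean $\mu$. By Jensen's inequality, the *error profile*

$$e_j=\mathbb E|Y_j-\mu|$$

is nonincreasing.

A *probe* is either one run or a pair of independent runs doubled together. We also write $B_j$ for its state. Let $g$ map states to $[0,1]$. Let $\bar g(B_{j+1})$ be the average of $g$ over the possible previous states, of which there are two for one run and four for a pair. Call $g$ *subadditive* if $g\le\bar g$. Convex functions of the averages are subadditive.

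We *thin* a probe as follows. It is alive at level $0$ with probability $g(B_0)$. If it is alive at level $j$, it is doubled and remains alive with probability $g(B_{j+1})/\bar g(B_{j+1})$. Dead probes are not read further. These probabilities depend only on what has been observed.

**Lemma 2.** *For subadditive $g$ and every $j$, $\ \mathbb P[\text{alive at level }j\mid B_j]=g(B_j)$.*

*Proof.* Regard all the states as generated in advance. The claim holds for $j=0$. Given $B_j$, the earlier states and thinning decisions are independent of $B_{j+1}$. By induction,

$$\mathbb P[\text{alive at level }j\mid B_{j+1}]=\mathbb E[g(B_j)\mid B_{j+1}]=\bar g(B_{j+1}).$$

Multiplying by $g/\bar g$ proves the claim at level $j+1$. If $\bar g=0$, both sides vanish. ∎

Thinning is a form of rejection control (Liu et al., 1998). Comparing a sample with its two halves is familiar from multilevel estimation (Blanchet & Glynn, 2015). Here subadditivity keeps every acceptance ratio at most one, so no importance weights arise and the number of survivors is exactly binomial.

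## 3. Stopping Rules

A rule decides adaptively which runs to start and extend. It is an $(\epsilon,\delta)$-*rule* for a class of processes if, on each of them, the probability that it halts with $|\hat\mu-\mu|>\epsilon$ is at most $\delta$. We write $T$ for its total cost. Relative accuracy is treated in Section 3.5.

### 3.1. BallotStop

By Lemma 1, a run's score stays above $\mu-\epsilon$ forever with probability at least $\epsilon$, provided $\mu\ge\epsilon$. A high order statistic of the scores therefore gives an upper confidence bound that holds at all times. BallotStop spends its effort on the runs that keep this bound high.

**Algorithm 1** BallotStop

```
r ← ⌈6 log(6/δ)⌉,  m ← ⌈2r/ε⌉
start m runs of X (team +) and m runs of 1 − X (team −)
loop
  c± ← max(0, r-th largest current score in team ±)
  if c+ + c− ≤ 1 then return (c+ + 1 − c−)/2
  in each team, among the r runs with the largest scores,
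    extend a shortest one forward by one term
end loop
```

**Theorem 1** (Forward runs). *BallotStop is an $(\epsilon,\delta)$-rule for all stationary processes in $[0,1]$. If $D_n\le\epsilon n/6$, then with probability at least $1-\delta$ it returns an $\epsilon$-accurate estimate and*

$$T\le r\,(6\kappa/\epsilon+2n).$$

*Proof.* Note that $2r\le m\epsilon\le3r$. We analyze team $+$; the other team is symmetric.

If $\mu\le\epsilon$, then $\mu\le c^++\epsilon$ always. Otherwise each run satisfies $V_k>\mu-\epsilon$ for all $k$ with probability at least $\epsilon$, since these events decrease in $k$. By (1), at least $r$ runs do so, except with probability $e^{-r/4}$. When this succeeds for both teams, we have at all times

$$1-c^--\epsilon\le\mu\le c^++\epsilon.$$

On stopping, this interval has length at most $2\epsilon$, and its midpoint is returned.

For the cost, consider two counts. The number of runs with $V_n>\mu$ has mean at most $mD_n/n\le r/2$. The number of pairs (run, $k$) with $k<n$ and $V_k>\mu$ has mean at most $rn/2$, and each run contributes at most $n$. By (1), these counts are below $r$ and $rn$ respectively, except with probability $2e^{-r/6}$.

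While $c^+>\mu$, all $r$ leading runs have scores above $\mu$. By the first count, one of them has length less than $n$. The round therefore uses up one of the pairs in the second count. Since $c^+$ never increases, $c^+\le\mu$ after at most $rn$ rounds. Likewise $c^-\le1-\mu$ by then, and the rule has stopped.

Thus $T\le2m\kappa+2rn$. The total failure probability is at most $6e^{-r/6}\le\delta$. ∎

For an ergodic process, Birkhoff's theorem and bounded convergence give $D_n/n\to0$, so a suitable $n$ exists. For independent samples with variance $\sigma^2$ and $\kappa=1$, Doob's inequality gives $D_n\le2\sigma\sqrt n$. Theorem 1 then yields the empirical Bernstein cost $O((\sigma^2/\epsilon^2+1/\epsilon)L)$, although no variance is estimated.

### 3.2. SizeStop

We next ask how long a run must be for its average to be accurate. For a subadditive $g$, put $g_j=\mathbb Eg(B_j)$. Among $m$ independent probes, let $N_j$ be the number alive at level $j$. By Lemma 2, $N_j$ is binomial with mean $mg_j$. It is also nonincreasing in $j$.

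**Algorithm 2** SizeStop

```
r ← ⌈6 log(6/δ)⌉,  m ← ⌈2r/ε⌉,  j ← 0
start m probes and thin them with g
while N_j ≥ r do
  double and thin the live probes
  j ← j + 1
end while
return j
```

**Lemma 3.** *The probability that SizeStop returns a level $j$ with $g_j>\epsilon$ is at most $\delta/6$. Suppose $J$ is the first level with $g_J\le\epsilon/6$, and let $A=\sum_{j<J}2^jg_j$. With probability at least $1-\delta/3$, the rule stops by level $J$ and $T\le12r(\kappa+A)/\epsilon$.*

*Proof.* The events $\{N_j<r\}$ increase with $j$. By (1), each one with $g_j>\epsilon$ has probability at most $e^{-r/4}$, and hence so does their union.

Since $\mathbb EN_J\le r/2$, we have $N_J<r$ except with probability $e^{-r/6}$. If $J\ge1$, each probe contributes at most $2^J-1\le6A/\epsilon$ to $\sum_{j<J}2^jN_j$. Divided by $6A/\epsilon$, this sum has mean $m\epsilon/6\le r/2$. The sum is therefore at most $6rA/\epsilon$, except with probability $e^{-r/6}$. A probe has at most two runs, so $T\le2m\kappa+12rA/\epsilon$. ∎

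Now let the values lie in a closed convex set $\mathcal K$ of diameter $1$ in a separable Banach space, and put $e_j=\mathbb E\|Y_j-\mu\|$. An $(\epsilon,\delta)$-*size rule* for a class is one that, on each member, returns a level with $e_j>\epsilon$ with probability at most $\delta$. Define

$$n(\epsilon)=\inf\{2^j:e_j\le\epsilon\},\qquad H(\epsilon)=\frac1\epsilon\Big(\kappa+\sum_{j:\,e_j>\epsilon}2^je_j\Big).$$

Since $n(s)-1=\sum_{j:e_j>s}2^j$, we also have

$$H(\epsilon)=n(\epsilon)+\frac1\epsilon\Big(\kappa-1+\int_\epsilon^1n(s)\,ds\Big).\tag{3}$$

The first term is the run length that is actually needed. The second is the additional price of certifying it.

**Theorem 2** (Run length). *With paired probes and $g=\|Y_j-\tilde Y_j\|$, the distance between the two averages, SizeStop is an $(\epsilon,\delta)$-size rule for all samplers in $\mathcal K$. If $n(\epsilon/12)<\infty$, then with probability at least $1-\delta$ its output $j$ and its cost satisfy*

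$$n(\epsilon)\le2^j\le n(\epsilon/12),\qquad T\le2r\,H(\epsilon/12).$$

*Proof.* The function $g$ is subadditive by convexity. Jensen's inequality and the triangle inequality give $e_j\le g_j\le2e_j$. Apply Lemma 3. ∎

This also yields an estimate of $\mu$ in any norm, by the selection method of Nemirovsky and Yudin (1983). Call SizeStop with accuracy $\epsilon/12$, and take $\lceil8L\rceil$ fresh runs of the returned length. By Markov's and Hoeffding's inequalities, more than half of their averages are within $\epsilon/3$ of $\mu$, except with probability $\delta$. Any average within $2\epsilon/3$ of more than half of them is then $\epsilon$-accurate. With probability at least $1-2\delta$, the procedure succeeds at cost at most $CL\,H(\epsilon/144)$.

### 3.3. MeanStop

Waiting until a single run is accurate can be wasteful, and for a nonergodic process that time may never come. For values in $[0,1]$, we can instead stop thinning at an intermediate level and average the signs of the survivors. Define

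$$W_J=\kappa+\sum_{j<J}2^je_j,\qquad M(\epsilon)=\inf_{J\ge0}\frac{W_J(e_J+\epsilon)}{\epsilon^2}.$$

Up to constants, $W_J$ is the cost of one probe and $(e_J+\epsilon)L/\epsilon^2$ is the number of probes needed. The definitions give

$$2M(2\epsilon)\le M(\epsilon)\le4M(2\epsilon),\qquad M(\epsilon)\le2H(\epsilon).\tag{4}$$

For the last inequality, take the first $J$ with $e_J\le\epsilon$.

Like $\mathcal{AA}$, MeanStop has three steps. It chooses a level, finds a rough center, and then estimates the error of that center.

**Algorithm 3** MeanStop

```
r ← ⌈8 log(8/δ)⌉,  m ← ⌈r/ε⌉
1. thin m paired probes with g = |Y − Ỹ|, level by level, computing
     a_j ← 4 N_j/m + 2ε,    Ŵ_j ← κ + Σ_{i<j} 2^i a_i
   stop at the first level ℓ with 2ε Ŵ_ℓ ≥ min_{j≤ℓ} Ŵ_j a_j
   J ← a level j ≤ ℓ that minimizes Ŵ_j a_j
2. c ← median of Y_J over r fresh runs
3. m' ← ⌈2r a_J/ε²⌉
   thin m' fresh single-run probes with g = |Y − c| up to level J
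   Z ← sgn(Y_J − c) for a probe alive at level J, and 0 otherwise
return c + (average of Z over the m' probes)
```

**Theorem 3** (Mean estimation). *On every sampler in $[0,1]$, MeanStop halts, and with probability at least $1-\delta$,*

$$|\hat\mu-\mu|\le\epsilon\qquad\text{and}\qquad T\le CL\,M(\epsilon).$$

*In particular, this holds for every stationary process in $[0,1]$ whose runs can be extended at both ends.*

*Proof.* Define $N_j$, $a_j$ and $\hat W_j$ at all levels, as though Step 1 continued forever.

*Estimating the profile.* The lifetimes of the probes are i.i.d. We may therefore represent the counts as $N_j=N(g_j)$, where $N(p)$ counts how many of $m$ independent uniform variables lie below $p$. By (1), the inequalities $mp/2\le N(p)\le2mp$ hold at all points $p=2^k\epsilon\le1$, $k\ge0$, except with probability

$$\sum_{k\ge0}2e^{-2^kr/8}\le4e^{-r/8}.$$

The upper inequality is trivial for $p>1$. By monotonicity, $N_j\le4m\max(g_j,\epsilon)$ for all $j$, and $N_j\ge mg_j/4$ whenever $g_j>\epsilon$. Since $e_j\le g_j\le2e_j$, we get

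$$e_j+\epsilon\le a_j\le32(e_j+\epsilon)\quad\text{for all }j.\tag{5}$$

Put $\hat M=\inf_j\hat W_ja_j/\epsilon^2$. Let $J_0$ be the first level with $e_j\le\epsilon$, possibly infinite. For $j\le J_0$, (5) gives $\hat W_j\le64W_j$. For $j>J_0$, we have $W_j(e_j+\epsilon)\ge W_{J_0}(e_{J_0}+\epsilon)/2$. Hence (5) implies $\hat M\le2^{12}M(\epsilon)$.

*Step 1.* Since $a_j\ge2\epsilon$, we have $\hat W_j\to\infty$, so $\ell$ is finite. For $j\ge\ell$ we have $\hat W_ja_j\ge2\epsilon\hat W_\ell$, so $J$ attains the infimum defining $\hat M$.

Suppose $\ell\ge1$. The step did not stop at $\ell-1$, and $\hat W_\ell a_\ell\ge2\epsilon\hat W_{\ell-1}$. Together these facts give $2\epsilon\hat W_{\ell-1}\le\epsilon^2\hat M$. The $a_j$ are nonincreasing and at most $6$, so $\hat W_\ell\le7\hat W_{\ell-1}$. Thus $\hat W_\ell\le3.5\epsilon\hat M$, which also holds when $\ell=0$. Step 1 costs at most $2m\hat W_\ell\le14r\hat M$.

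*Step 2.* Condition on an outcome of Step 1 that satisfies (5). Each fresh average is within $4e_J$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, $|c-\mu|\le4e_J$ except with probability $e^{-r/8}$. The cost is $r(\kappa+2^J-1)\le r\hat W_J/\epsilon\le r\hat M$.

*Step 3.* Condition also on such a $c$. For $j\le J$ we then have $\mathbb E|Y_j-c|\le5e_j\le5a_j$. Lemma 2 gives

$$\mathbb EZ=\mathbb E[Y_J-c]=\mu-c,\qquad \mathbb EZ^2=\mathbb E|Y_J-c|\le5a_J.$$

By Bernstein's inequality,

$$\mathbb P[|\hat\mu-\mu|>\epsilon]\le2\exp\Big(-\frac{m'\epsilon^2}{10a_J+4\epsilon/3}\Big)\le2e^{-r/8}.$$

The doubling cost of a probe has mean at most $5\hat W_J$ and never exceeds $2^J-1\le\hat W_J/(2\epsilon)$. Apply (1) with $\lambda=10m'\epsilon\ge40r$. The total doubling cost is at most $10m'\hat W_J$, except with probability $e^{-r/8}$. Step 3 then costs at most $11m'\hat W_J\le33r\hat M$.

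Altogether $T\le48r\hat M$, and the failure probabilities sum to at most $8e^{-r/8}\le\delta$. ∎

### 3.4. Results: Lower Bounds

We first show that Theorem 3 is tight for every profile. For a sequence $b=(b_j)$, let $W_J^b$ and $M_b$ denote $W_J$ and $M$ with $b_j$ in place of $e_j$.

**Theorem 4** (Every profile). *Let $1\ge b_0\ge b_1\ge\dots\ge0$. There is a stationary process in $[0,1]$ with $e_j\le b_j$ for all $j$ and the following property. Let $\epsilon\le1/10$, and take any $(\epsilon,\delta)$-rule for all stationary processes in $[0,1]$, allowing it to extend runs at whichever end it chooses. If $\mathbb P[T\le t]\ge1/2$ on this process, then*

$$t\ge10^{-5}L\,M_b(\epsilon).$$

*Proof.* Let $X_s=(1+\xi_s)/2$, where the whole sequence $\xi$ is drawn as follows.

- With probability $b_j-b_{j+1}$, it alternates $2^j$ values $+1$ with $2^j$ values $-1$, with a uniform phase.
- With probability $\lim_jb_j$, it is constant, equal to a fair sign.
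- With probability $1-b_0$, it is zero.

Call this law $P$. Its mean is $1/2$. Waves with index below $j$ sum to zero on every window of length $2^j$, so $e_j\le b_j$.

Let $p_k$ be the probability that $k$ consecutive values of $\xi$ all equal $+1$, with $p_0=1$. Put $u_k=\kappa+\sum_{1\le i<k}p_i$. For $k\ge1$, let $J(k)$ be the least $j\ge0$ with $k\le2^{j-1}+1$.

A wave of index $j$ shows $k$ pluses with probability $(2^j-k+1)_+/2^{j+1}$. Therefore $p_k\ge b_{J(k)}/4$. For each $j<J(k)$, at least $2^j/4$ integers $i<k$ have $J(i)=j$, so $u_k\ge W^b_{J(k)}/16$. Consequently

$$u_k(p_k+\epsilon)\ge\epsilon^2M_b(\epsilon)/64.\tag{6}$$

Let $Q$ follow $P$ with probability $1-\eta$ and be identically $1$ with probability $\eta=5\epsilon$. Its mean is $1/2+2.5\epsilon$. Its probability of $k$ pluses is $q_k=(1-\eta)p_k+\eta$.

Once a run has shown a value other than a plus, its conditional laws under $P$ and $Q$ agree. Extending a run that has shown exactly $k$ values, all pluses, contributes relative entropy

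$$d_k=\mathrm{kl}(p_{k+1}/p_k,\ q_{k+1}/q_k),$$

at either end. Here $\mathrm{kl}$ is the binary relative entropy, and $k=0$ means starting a run. Terms with $p_k=0$ are omitted.

On $k$ consecutive terms, the likelihood ratio is constant outside the all-plus outcome. The chain rule and (6) therefore give

$$\sum_{i<k}p_id_i=\mathrm{kl}(p_k,q_k)\le\frac{(q_k-p_k)^2}{q_k(1-q_k)}\le\frac{100\epsilon^2}{p_k+\epsilon}\le\frac{6400\,u_k}{M_b(\epsilon)}.\tag{7}$$

Abort the rule just before its cost would exceed $t$. Let $\nu_k$ be the expected number, under $P$, of extensions of all-plus runs of length $k$. Then $\nu_{k+1}\le\nu_kp_{k+1}/p_k$. Thus $x_k=\nu_k/p_k$, taken to be zero when $p_k=0$, is nonincreasing and eventually zero. By the chain rule, summation by parts and (7), the relative entropy between the laws of the transcript is

$$\sum_{k\ge0}\nu_kd_k=\sum_{k\ge1}(x_{k-1}-x_k)\sum_{i<k}p_id_i\le\frac{6400}{M_b(\epsilon)}\Big(\kappa\nu_0+\sum_{k\ge1}\nu_k\Big)\le\frac{6400\,t}{M_b(\epsilon)}.$$

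Consider the event that the rule halts within cost $t$ and $|\hat\mu-1/2|\le\epsilon$. It has probability at least $0.4$ under $P$ and at most $\delta$ under $Q$. By data processing, the relative entropy is at least $0.4L-\log2\ge0.09L$. The claim follows. ∎

Since $M$ is monotone in the profile, the minimax cost over stationary processes with $e_j\le b_j$ is of order $L\,M_b(\epsilon)$, among rules valid for all stationary processes. MeanStop attains it for all $b$ at once.

This does not make MeanStop optimal on each process. For example, if runs are constant and equal to $1/2\pm\sigma$, then (2) can be smaller. Interleaving the two methods achieves the smaller cost up to a constant factor. For certifying a run length, we do obtain optimality on each instance.

**Theorem 5** (Every instance). *Let $\epsilon\le1/16$, and take any $(\epsilon,\delta)$-size rule for all samplers in $\mathcal K$. On every sampler for which $\mathbb P[T\le t]\ge1/2$,*

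$$t\ge\tfrac12\log\tfrac1{2\delta}\cdot H(4\epsilon).$$

*Suppose instead that the rule need only be valid for stationary processes and may choose which end to extend. Then on every stationary process for which $\mathbb P[T\le t]\ge1/2$,*

$$t\ge\frac{\log(1/(2\delta))}{8\epsilon}\max\Big(\kappa,\ \sup_{j:\,e_j>4\epsilon}2^je_j\Big).$$

*Proof.* Let $P$ be the given law, $E=\{T\le t\}$ and $L'=\log(1/(2\delta))$. Fix $j$ with $e_j>4\epsilon$, and put $w=2\epsilon/e_j<1/2$.

Let $P'$ agree with $P$ through level $j$ and then repeat itself, so that $B_{i+1}=B_iB_i$ for $i\ge j$. The sampler $Q=(1-w)P+wP'$ has mean $\mu$, and its error at every level is at least $we_j=2\epsilon$. Every output is wrong under $Q$, so $Q(E)\le\delta$.

A run observed only through level $j$ has the same law under $P$ and $Q$. For a longer run, the law under $Q$ dominates $1-w$ times the law under $P$. Let $R_j$ be the number of runs doubled beyond level $j$. Split $E$ according to the final levels of all runs, and multiply these inequalities over runs. With $1-w\ge e^{-2w}$ and Jensen's inequality, we get

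$$\delta\ge\mathbb E_P\big[\mathbf 1_E(1-w)^{R_j}\big]\ge\tfrac12\exp\big(-2w\,\mathbb E_P[R_j\mid E]\big).$$

Hence $\mathbb E_P[R_j\mid E]\ge L'e_j/(4\epsilon)$.

Next choose $x\in\mathcal K$ with $\|x-\mu\|\ge0.4$. Mix $P$ with the constant run $x$, giving the latter weight $w=4\epsilon$. Every error of this mixture is at least $0.4\,w(1-w)>\epsilon$. The same argument shows that the number $R$ of runs started satisfies $\mathbb E_P[R\mid E]\ge L'/(8\epsilon)$. On $E$ we have $t\ge\kappa R+\sum_j2^jR_j$. Taking conditional expectations proves the first claim.

For stationary processes, the bound on $R$ is unchanged. For the other terms, take $w=2\epsilon/e_j$ again, and let $P'$ repeat $X_1,\dots,X_{2^j}$ periodically with a uniform phase. The mixture $Q$ is stationary. Its errors are at least $2\epsilon$ from level $j$ on, and hence at all levels.

A fixed window of $k$ terms crosses a boundary between repetitions with probability at most $\min(1,k2^{-j})$. Otherwise it has its law under $P$. Its law under $Q$ therefore dominates $\exp(-2wk2^{-j})$ times its law under $P$. At most $t$ terms are seen on $E$. Splitting by the final windows gives $\delta\ge\frac12\exp(-2wt2^{-j})$, so $t\ge L'2^je_j/(4\epsilon)$. ∎

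### 3.5. Results: Examples

**Markov chains.** Let $X_t=f(\zeta_t)$ for a stationary chain with kernel $\Pi$, which need not be reversible. Suppose $h-\Pi h=f-\mu$ has a bounded solution, and let $\beta=\sup h-\inf h$. Then $S_t-t\mu$ differs by at most $\beta$ from the martingale $\sum_{s\le t}(h(\zeta_{s+1})-\Pi h(\zeta_s))$. The variance of its increments is the asymptotic variance $\sigma_\infty^2$. Doob's inequality gives $D_n\le2\sigma_\infty\sqrt n+\beta$, so Theorem 1 bounds the cost by

$$CL\Big(\frac{\sigma_\infty^2}{\epsilon^2}+\frac{\kappa+\beta}{\epsilon}\Big).$$

Neither $\sigma_\infty$, $\beta$ nor a mixing time is supplied to the rule.

**Arbitrary designs.** Take any unbiased design with $n=2^J$ values in $[0,1]$, such as a Latin hypercube, and let $\kappa=1$. Shuffle its values. Let $\sigma^2$ be the variance of one value and $v_n$ that of their average. The variance bound for sampling without replacement gives

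$$e_j\le\sigma2^{-j/2}\,\mathbf 1\{j<J\}+\sqrt{nv_n}\,2^{-j/2}.$$

If $e_j>2\epsilon$, the larger of these two terms exceeds $\epsilon$ and is at least $e_j/2$. By (4), $M(\epsilon)\le8H(2\epsilon)$. Summing the two geometric series yields

$$M(\epsilon)\le C\Big(\frac{nv_n}{\epsilon^2}+\frac{1+\sigma\sqrt n}{\epsilon}\Big).$$

Thus, for every such design, the range term $n/\epsilon$ in (2) improves to $(1+\sigma\sqrt n)/\epsilon$.

**Power laws.** If $e_j=O(2^{-\alpha j})$ with $0<\alpha<1$, then (4) gives $M(\epsilon)=O(\kappa/\epsilon+\epsilon^{-1/\alpha})$. For comparison, take $\kappa=1$ and $v_n$ of order $n^{-2\alpha}$ with $1/2<\alpha<1$. The best common length in (2) then costs of order $L\epsilon^{-1-1/(2\alpha)}$, which is polynomially larger. This is the rate obtained by Jain et al. (2025).

**Relative accuracy.** Let the values lie in $[-1/2,1/2]$, with $\mu\ne0$. For $k=1,2,\dots$, call MeanStop with accuracy $2^{-k}$ and confidence parameter $\delta/(4k^2)$, until $|\hat\mu|\ge3\cdot2^{-k}$. If all calls succeed, then $|\mu|/8\le2^{-k}\le|\mu|/2$ at that point. Make a last call with accuracy $\epsilon2^{-k}$ and parameter $\delta/2$. By (4), with probability at least $1-\delta$ the result has relative error at most $\epsilon$, and

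$$T\le C\Big(L\,M(\epsilon|\mu|)+M(|\mu|)\log\log\frac{16}{|\mu|}\Big).$$

This solves the estimation problem of Mnih et al. for all samplers. For independent samples and $\kappa=1$, the first term is at most a constant times the $\mathcal{AA}$ bound. Some iterated logarithm is unavoidable when a sign must be determined (Farrell, 1964).

## 4. Racing Algorithms

A race selects the best of $K\ge2$ options by discarding poor ones early (Maron & Moore, 1993). The empirical Bernstein race of Mnih et al. charges each option according to variances and gaps, assuming independent samples. Here option $i$ has an arbitrary sampler in $[0,1]$, with mean $\mu_i$ and cost function $M_i$.

Assume that the best option is unique. Let $\Delta_i$ be the gap between the best mean and $\mu_i$. For the best option, let $\Delta_i$ be the smallest positive gap.

We use successive elimination (Even-Dar et al., 2002). In phase $k$, call MeanStop on each remaining option with accuracy $2^{-k}$ and confidence parameter $\delta/(2Kk^2)$. Discard options whose estimate is more than $2^{1-k}$ below the largest. Stop when one option remains.

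### 4.1. Analysis of the Race

**Theorem 6** (Dependent race). *With probability at least $1-\delta$, the race returns the best option at a cost of at most*

$$C\sum_{i=1}^KM_i(\Delta_i)\log\frac{K\log_2(8/\Delta_i)}{\delta}.$$

*Proof.* By a union bound, all calls satisfy both conclusions of Theorem 3 with probability at least $1-\delta$. The best option is then never discarded. Any other option $i$ is discarded by the first phase with $4\cdot2^{-k}<\Delta_i$. Each option is therefore sampled only in phases with $2^{-k}\ge\Delta_i/8$. By (4), the values $M_i(2^{-k})$ over these phases sum to at most $CM_i(\Delta_i)$. ∎

### 4.2. Certifying a Winner

In model selection, all options can be evaluated on the same examples. Suppose that cost is counted in examples, and that a candidate $a$ has been chosen from a countable pool using other data. Let $Y_j(i)$ be the average reward of option $i$ on a run, and take

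$$g(B_j)=\sup_iY_j(i)-Y_j(a).$$

This is the gap statistic of Mak et al. (1999). It is subadditive, and Jensen's inequality gives $g_j\ge\sup_i\mu_i-\mu_a$ at every level.

By Lemma 3, if $a$ is more than $\epsilon$ from optimal, SizeStop with this $g$ halts with probability at most $\delta$. If $g_j$ eventually falls to $\epsilon/6$, then with probability at least $1-\delta$ it halts at a cost of at most

$$\frac{CL}{\epsilon}\Big(\kappa+\sum_{j:\,g_j>\epsilon/6}2^jg_j\Big).$$

There is no union bound over the pool. Other options affect the cost only through the amount by which they outperform the candidate on a run.

## 5. Conclusions and Future Work

Given a known range and independent stationary restarts, stopping with finite sample guarantees needs no assumption on the dependence within a run. For runs that can be extended at both ends, we determined the worst-case cost of mean estimation for every error profile and attained it with one rule. For general samplers, we determined the instance-optimal cost of certifying a run length, up to constant factors in cost and accuracy.

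We have not optimized the constants or evaluated the rules experimentally. The main open question concerns runs that can only be read forward. Theorem 1 gives an upper bound there, but the optimal cost for every sequence $(D_n)$ remains to be found.

## References

Aldous, D. J., & Bandyopadhyay, A. (2001). How to combine fast heuristic Markov chain Monte Carlo with slow exact sampling. arXiv:math/0106159.

Blanchet, J. H., & Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.

Dagum, P., Karp, R., Luby, M., & Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29, 1484–1496.

Even-Dar, E., Mannor, S., & Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 36–72.

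Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*, 14, 381–382.

Glynn, P. W., & Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. *Annals of Applied Probability*, 2, 180–198.

Hsu, D., Kontorovich, A., & Szepesvári, C. (2015). Mixing time estimation in reversible Markov chains from a single sample path. *NIPS*.

Jain, A., Hickernell, F. J., Owen, A. B., & Sorokin, A. G. (2025). Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo. arXiv:2504.18677.

Kallenberg, O. (1999). Ballot theorems and sojourn laws for stationary processes. *Annals of Probability*, 27, 2011–2019.

Krengel, U. (1978). On the speed of convergence in the ergodic theorem. *Monatshefte für Mathematik*, 86, 3–6.

Liu, J. S., Chen, R., & Wong, W. H. (1998). Rejection control and sequential importance sampling. *Journal of the American Statistical Association*, 93, 1022–1031.

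Mak, W.-K., Morton, D. P., & Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 47–56.

Maron, O., & Moore, A. (1993). Hoeffding races: Accelerating model selection search for classification and function approximation. *NIPS*.

Mnih, V., Szepesvári, C., & Audibert, J.-Y. (2008). Empirical Bernstein stopping. *ICML*.

Narayanan, S., Rozhoň, V., Tětek, J., & Thorup, M. (2024). Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.

Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20.
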